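# OPTIMAL SAMPLE COMPLEXITY AND EFFICIENCY IN MULTI-RESPONSE REGRESSION WITH UNKNOWN NOISE COVARIANCE

Claude

*Autonomous unpublished manuscript*

We study linear regression with Gaussian covariates, in which each of $n$ samples has $m$ responses that share a $p$-dimensional coefficient vector and have an unknown noise covariance. Existing guarantees for exploiting an unstructured covariance need at least order $m+p$ samples. We first determine the minimax sample complexity, up to absolute constants, for every accuracy and every profile of noise eigenvalues. A single polynomial-time estimator attains it, with no knowledge of the covariance and no fresh samples between iterations. The requirement can be smaller than the earlier one by a factor of order $m$, and the upper bound extends to sparse and other structured coefficients. We then find the exact efficiency bound when $m$ is proportional to $n$ and the noise spectrum is bounded above and below. It is an explicit functional of the Marchenko–Pastur law, and a one-step estimator approaches it arbitrarily closely. Weighting by the inverse residual covariance falls strictly short of it.

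*Key words and phrases.* Alternating minimization, generalized least squares, minimax lower bound, multi-response regression.

**1. Introduction.** Many learning problems provide several correlated responses for each sample. Examples include related prediction tasks and repeated measurements on one subject. The basic model for such data is the pooled model

$$y_i=X_i\beta+e_i\in\mathbb R^m,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^{m\times p}$ and the noise $e_i$ has covariance $\Sigma$. When $\Sigma$ is known, generalized least squares can improve on ordinary least squares by an arbitrarily large factor. For fixed $m$ and $p$, estimating $\Sigma$ costs nothing asymptotically (Zellner (1962)).

Jain and Tewari (2015) gave a finite-sample analysis of alternating minimization over $\beta$ and $\Sigma$, using fresh samples at each iteration. Chen and Banerjee (2017) treated general structural constraints, and Chen and Banerjee (2018) removed the resampling. Let $D$ denote the complexity of the parameter, which is $p$ for a dense vector and of order $s\log(ep/s)$ for an $s$-sparse one. To reach squared error $\varepsilon$, these guarantees require a sample size of order at least

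$$m+D+\frac{D}{\varepsilon\operatorname{tr}\Sigma^{-1}}.\tag{1.2}$$

Two questions remain. The first is how many samples are really needed. The data contain $nm$ scalar responses, so $\beta$ can be estimable long before $n$ reaches $m+D$. In that range the residual covariance is singular, or can be made singular by overfitting $\beta$, and the likelihood is unbounded. The second question is the exact price of not knowing $\Sigma$ when $m$ and $n$ are comparable. There $\Sigma$ cannot be estimated consistently, and the classical plug-in argument fails.

We answer both questions for Gaussian designs. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ bound the ordered eigenvalues of $\Sigma$, and let $\bar\lambda_r$ be the average of $\lambda_{r+1},\dots,\lambda_m$. For dense $\beta$, we prove that the sample complexity is, up to absolute constants,

$$n^*(\varepsilon,D)=\min_{1\le r\le m}\Big\{r+\frac{D}{\kappa_r}\Big\},\qquad \kappa_r=\sum_{j\le r}\frac{\varepsilon}{\varepsilon+\lambda_j}+\frac{(m-r)\varepsilon}{\varepsilon+\bar\lambda_r}.\tag{1.3}$$

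The last term is absent when $r=m$. Thus each noise direction that is learned costs one sample, and the remaining directions act as white noise of the same total power. For sparse $\beta$, the same formula is sharp when $\varepsilon\le\lambda_m$, and is always sharp within a factor $\log(ep/s)$.

When $m/n\to\gamma\ne1$, we further show that the efficient information per scalar response is

$$J=(1-\gamma)^2\int\frac{f(x)}x\,dx+\frac{4\pi^2\gamma^2}{3}\int x f(x)^3\,dx,\tag{1.4}$$

where $f$ is the limiting eigenvalue density on $(0,\infty)$ of the sample covariance of the noise. To our knowledge, neither (1.3) nor (1.4) was known for this model.

Our estimators are built from established components. The first uses projected gradient steps (Blumensath and Davies (2009), Oymak, Recht and Soltanolkotabi (2018)) on a log-determinant with a decreasing ridge, as in reweighted rank minimization (Fazel, Hindi and Boyd (2003), Mohan and Fazel (2012)). The second combines estimating equations over a basis of weight matrices, a method of Qu, Lindsay and Li (2000). Qu and Lindsay (2003) took powers of an estimated covariance as the basis. For fixed $m$ and large $p$, Fang, Ning and Li (2020) reduced the combination to a low-dimensional problem around a pilot estimate.

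The optimal weight turns out to be the precision shrinker of Ledoit and Péché (2011). The functional (1.4) is a rectangular form of the free Fisher information of Voiculescu (1993). Related formulas and polynomial estimators occur in additive matrix denoising (Pourkamali and Macris (2024), Semerjian (2024)).

*Paper organization.* Section 2 determines the sample complexity, and Section 3 gives the efficiency bound. Section 4 works out examples. All proofs are in Section 5.

*Notation.* We write $\|v\|$ for the Euclidean norm. For matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms, $\sigma_j(\cdot)$ is the $j$th largest singular value, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. A standard Gaussian matrix has independent $N(0,1)$ entries. The Gaussian width of $T\subset\mathbb R^p$ is $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g\sim N(0,I_p)$. Positive absolute constants are denoted by $c$ and $C$, and those with subscripts keep their values. The symbol $\asymp$ means equality up to constant factors.

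**2. Sample complexity for an arbitrary noise spectrum.**

2.1. *The model.* We impose the following condition throughout.

ASSUMPTION 2.1. The matrices $X_1,\dots,X_n$ are independent standard Gaussian matrices, and are independent of the noise.

The earlier papers also allow certain correlated or sub-Gaussian designs, which we do not treat. Stack the responses and the noise vectors as the rows of $n\times m$ matrices $Y$ and $E$. Then

$$Y=\mathcal X(\beta)+E,\qquad \mathcal X(v)=\sum_{l=1}^pv_lX^{(l)},\tag{2.1}$$

where the $X^{(l)}$ are independent standard Gaussian matrices. Let $\mathcal X^*$ be the adjoint of $\mathcal X$.

Suppose that $\beta$ lies in a known closed set $\Theta$ containing $0$, and put

$$T=\{(\theta-\beta)/\|\theta-\beta\|:\theta\in\Theta,\ \theta\ne\beta\}.$$

Let $D$ be a known number with $D\ge\max\{1,w(T)^2\}$. We may take $D=p$ for $\Theta=\mathbb R^p$, and $D=Cs\log(ep/s)$ for the set of $s$-sparse vectors.

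2.2. *The estimator.* The form of (2.1) is unchanged by transposition. We use this to arrange the data in an $a\times b$ array with $a\ge C_0b$. The absolute constants $C_0$ and $C_1$ are fixed in the proof.

- If $n\ge C_0m$, take $(a,b)=(n,m)$.
- Otherwise keep $b=\min\{n,\lfloor m/C_0\rfloor\}$ samples and transpose, so that $a=m$.

We keep the symbols $Y$, $\mathcal X$ and $E$ for the arranged arrays, and return $0$ if $Y$ is empty or zero.

Set $\theta_0=0$, and let $\tau_0$ be the smallest integer power of 4 that is at least $4\|Y\|_F^2/(ab)$. At step $t$, compute

$$R_t=Y-\mathcal X(\theta_t),\qquad W_t=(R_t^TR_t/a+\tau_tI)^{-1}.$$

If $a\tau_t\operatorname{tr}W_t<C_1D$, stop and return $\widehat\beta=\theta_t$. Otherwise set

$$\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\theta_t+\frac{\mathcal X^*(R_tW_t)}{a\operatorname{tr}W_t}\Big),\qquad\tau_{t+1}=\tau_t/4,\tag{2.2}$$

where $\operatorname{Proj}_\Theta$ returns a nearest point of $\Theta$. If the iteration never stops, $\widehat\beta$ is its limit (or $0$ if there is none). Each step takes $O(abp+ab^2)$ operations and one projection. For sparse vectors the projection is hard thresholding.

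The ridge $\tau_t$ is kept above the current squared error. This limits how far overfitting can distort $W_t$, even when $D$ is much larger than $n$.

2.3. *Theoretical properties.* Our first result holds for every fixed noise matrix.

THEOREM 2.2. *Fix $E\in\mathbb R^{a\times b}$ with $a\ge C_0b$. With probability at least $1-e^{-3D}$, the following holds for every $\varepsilon>0$ satisfying*

$$a\sum_{j=1}^b\frac{\varepsilon}{\varepsilon+\sigma_j(E)^2/a}\ge12C_1D.\tag{2.3}$$

*All iterates satisfy $\|\theta_t-\beta\|^2\le\tau_t$, and the iteration does not stop while $\tau_t\ge\varepsilon$. In particular, $\|\widehat\beta-\beta\|^2\le\varepsilon$.*

Accuracy $\varepsilon$ is therefore reached after $O(\log(2+\tau_0/\varepsilon))$ steps. Let $\mathcal C(\lambda)$ be the set of positive semidefinite matrices whose $j$th largest eigenvalue is at most $\lambda_j$ for every $j$.

THEOREM 2.3. *Suppose that $\mathbb Ee_ie_i^T=\Sigma\in\mathcal C(\lambda)$ for all $i$. If $n\ge Cn^*(\varepsilon,D)$, then $\|\widehat\beta-\beta\|^2\le\varepsilon$ with probability at least $0.9$.*

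The estimator uses neither $\lambda$ nor $\varepsilon$. The noise needs only second moments, and $\Sigma$ may be singular. The converse holds even for Gaussian noise and for estimators that know $\lambda$ and $\varepsilon$.

THEOREM 2.4. *Let $1\le s\le p$, and let the $e_i$ be independent $N(0,\Sigma)$ vectors. Suppose that some estimator has squared error at most $\varepsilon$ with probability at least $0.9$, for every $s$-sparse $\beta$ and every $\Sigma\in\mathcal C(\lambda)$. Then $n\ge cn^*(\varepsilon,s)$. If $\varepsilon\le\lambda_m$, then also $n\ge cn^*(\varepsilon,s\log(ep/s))$.*

For $s=p$, the two theorems match for all $m$, $p$, $\varepsilon$ and $\lambda$. Some restriction is needed in the last assertion, because without noise exhaustive search recovers an $s$-sparse vector from $2s$ scalar responses.

To compare with (1.2), take $r=m$ in (1.3). Subadditivity of $x/(1+x)$ gives

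$$n^*(\varepsilon,D)\le m+\frac D{\kappa_m}\le m+D+\frac{D}{\varepsilon\operatorname{tr}\Sigma^{-1}}.$$

The proof of Theorem 2.4 shows that, for dense $\beta$, order $p/\kappa_m$ samples are needed even when $\Sigma=\operatorname{diag}(\lambda)$ is known. Up to constants, ignorance of $\Sigma$ thus costs at most $m$ extra samples, however large $p$ is.

**3. The exact efficiency bound.** We now seek the best constant when $m$ and $n$ grow together.

ASSUMPTION 3.1. The $e_i$ are independent $N(0,\Sigma)$ vectors, and $m/n\to\gamma\in(0,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[1/L,L]$, and their empirical distribution converges weakly to $H$. The vector $\beta$ is $s$-sparse, with $s\log(ep/s)=o(nm)$.

This includes dense vectors with $p=o(nm)$. The empirical eigenvalue distribution of $E^TE/n$ converges to a compactly supported law $\mu$ determined by $\gamma$ and $H$ (Silverstein (1995)). This law has mass $(1-1/\gamma)_+$ at zero and a continuous density $f$ on $(0,\infty)$ (Silverstein and Choi (1995)).

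Take $D=\max\{Cs\log(ep/s),\log m\}$, and compute the estimator $\widehat\beta$ of Section 2 from $n_0=\lceil(nD/m)^{1/2}\rceil$ samples. Since $n_0=o(n)$, we use $n$, $Y$ and $\mathcal X$ for the remaining data, without transposition. Put

$$R=Y-\mathcal X(\widehat\beta),\qquad S=R^TR/n.$$

Fix an integer $K\ge0$, and consider the estimating functions $\mathcal X^*(RS^l)$ for $0\le l\le K$. They have $(K+1)p$ components, possibly far more than $n$. They can nevertheless be combined by inverting a matrix of order $K+1$. Define

$$d_l=(n+l)\operatorname{tr}S^l+\sum_{j=1}^l\operatorname{tr}S^j\operatorname{tr}S^{l-j},\qquad Q_{ll'}=n\operatorname{tr}S^{l+l'+1}.\tag{3.1}$$

Set $\alpha=Q^{-1}d$ and $\widehat I=d^TQ^{-1}d$. Our estimator is

$$\widetilde\beta=\widehat\beta+\widehat I^{-1}\mathcal X^*\Big(R\sum_{l=0}^K\alpha_lS^l\Big).\tag{3.2}$$

THEOREM 3.2. *Under Assumptions 2.1 and 3.1, $\widehat I/(nm)$ converges in probability to a constant $J_K>0$. There are vectors $g\sim N(0,I_p)$ such that*

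$$\big\|\widehat I^{1/2}(\widetilde\beta-\beta)-g\big\|\to0\quad\text{in probability}.\tag{3.3}$$

*As $K\to\infty$, $J_K$ increases to a finite limit $J$. If $\gamma\ne1$, then $J$ is given by (1.4).*

In particular, $\widetilde\beta_j\pm1.96\,\widehat I^{-1/2}$ is an asymptotic 95% confidence interval for $\beta_j$. The next theorem shows that $J$ cannot be improved, even by an estimator that knows all the eigenvalues of $\Sigma$.

THEOREM 3.3. *Under Assumptions 2.1 and 3.1, let $\Lambda$ be the diagonal matrix of eigenvalues of $\Sigma$. Let $1\le q\le s$, where $q$ may depend on $n$. Every sequence of estimators $\check\beta$ satisfies*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{\beta,O}\ \mathbb E_{\beta,\,O\Lambda O^T}\min\Big\{\frac{nm}q\sum_{j\le q}(\check\beta_j-\beta_j)^2,\ M\Big\}\ge\frac1J.$$

*Here $O$ ranges over orthogonal matrices, and $\beta$ ranges over vectors supported on the first $q$ coordinates.*

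Theorem 3.2 holds along every admissible sequence $(\beta,O)$, so the left side equals $1/J_K$ for $\widetilde\beta$. The choice $q=1$ covers a single coefficient. The choice $q=s=p$ shows that the minimax squared error for a dense vector is asymptotically $p/(nmJ)$, in this truncated-loss sense.

**4. Examples.**

4.1. *Factor noise.* Suppose that $k$ eigenvalues are large and the other $m-k$ equal $\sigma^2$, where $1\le k<m$. As the large eigenvalues diverge, (1.3) increases to

$$k+\frac D{m-k}\Big(1+\frac{\sigma^2}\varepsilon\Big).$$

Take $\varepsilon=\sigma^2$. For $k=m/2$ and $D=m^2$, order $m$ samples suffice, whereas (1.2) is of order $m^2$. For bounded $k$ and $D=m$, a bounded number suffices, whereas (1.2) is of order $m$.

4.2. *Power-law noise.* Let $\beta$ be dense and $\lambda_j=j^{-\nu}$ with $\nu>1$, and allow constants to depend on $\nu$. Then $\bar\lambda_r\asymp r^{1-\nu}/m$ for $r\le m/2$. In the range $C(1+p/m)\le n\le m/C$, Theorems 2.3 and 2.4 give the minimax squared error

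$$\varepsilon\asymp\frac p{m^2n^\nu}.$$

The error falls faster than $1/n$ because new samples also reveal noise directions that can be removed.

4.3. *Comparison with standard weights.* Lemma 5.5 provides an optimal weight function $h$. The information of a weight $\psi(S)$ is

$$\Big(\int x\psi h\,d\mu\Big)^2\Big/\int x\psi^2\,d\mu,$$

and $J_K$ is the maximum of this ratio over polynomials of degree at most $K$.

For $\gamma<1$, the Gaussian likelihood equation uses $\psi(x)=1/x$. By (5.10) and (5.11) below, its information is exactly the first term of (1.4), so it loses the second term. When $\Sigma=I$, its information is $1-\gamma$, while $J=1$.

Ordinary least squares corresponds to $K=0$. Write $\mu_l=\int x^l\,d\mu$. Since $\mu_2=\operatorname{Var}(H)+(1+\gamma)\mu_1^2$, the limits in (5.2) give

$$J_1-J_0=\frac{\operatorname{Var}(H)^2}{\mu_1(\mu_1\mu_3-\mu_2^2)}.$$

Thus (3.2) improves on least squares whenever $H$ is not a point mass, including when $m>n$.

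**5. Technical lemmas and proofs.**

5.1. *Technical lemmas.* We use two standard Gaussian facts (Davidson and Szarek (2001)).

- (G1) A 1-Lipschitz function of a standard Gaussian array has variance at most 1. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- (G2) For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_1>\sqrt a+\sqrt b+t$ and $\sigma_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

The first lemma follows an argument of Schechtman (2006).

LEMMA 5.1. *Let $\Psi$ be 1-Lipschitz in Frobenius norm, with $\mathbb E\Psi(G)\le2$ for a standard Gaussian matrix $G$. Let $T'$ be a set of unit vectors with $w(T')\le3\sqrt D$. With probability at least $1-e^{-5D}$,*

$$\sup_{v\in T'}\Psi(\mathcal X(v))\le C_2\sqrt D.$$

PROOF. For unit vectors $v,v'$, the vectors $x=(v+v')/2$ and $y=(v-v')/2$ are orthogonal. Hence $\mathcal X(x)$ and $\mathcal X(y)$ are independent. Given $\mathcal X(x)$, the difference $\Psi(\mathcal X(v))-\Psi(\mathcal X(v'))$ is an odd, $\|v-v'\|$-Lipschitz function of the standard Gaussian matrix $\mathcal X(y)/\|y\|$.

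By (G1), the centered process therefore has sub-Gaussian increments in the Euclidean metric. Talagrand's comparison inequality bounds the expected supremum of such a process by $Cw(T')$ (Vershynin (2018), Corollary 8.6.3). The supremum is itself 1-Lipschitz in the entries of $\mathcal X$, so (G1) finishes the proof. □

For a matrix $M$, define

$$W(M)=(I+M^TM)^{-1},\qquad k(M)=\operatorname{tr}W(M),\qquad\Phi(M)=MW(M).$$

Both $W(M)$ and $\Phi(M)$ have operator norm at most 1 and Frobenius norm at most $\sqrt{k(M)}$.

LEMMA 5.2. *Let $R=M+A+B$, where $\|A\|_{\rm op}\le2$ and $\|B\|_F\le2\omega$. Then*

$$\sqrt{k(M)}\le3\sqrt{k(R)}+2\omega,\qquad\sqrt{k(R)}\le3\sqrt{k(M)}+2\omega.\tag{5.1}$$

*If $k:=k(R)\ge\omega^2$, then $k(M)\le25k$ and*

$$\|\Phi(R)-\Phi(M)\|_F\le6\sqrt k,\qquad\|\Phi(R)-\Phi(M)\|_*\le80k.$$

PROOF. We have $I+R^TR\preceq9I+2(R-A)^T(R-A)$, so $k(R-A)\le9k(R)$. The quantity $\sqrt{k(\cdot)}$ is the Euclidean norm of the vector with entries $(1+\sigma_j^2)^{-1/2}$. By Mirsky's inequality, it is 1-Lipschitz in Frobenius norm. This proves the first inequality in (5.1), and the second follows by symmetry. The bounds on $k(M)$ and on the Frobenius norm follow at once.

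Put $\Delta=R-M$. Since $\Phi(R)=(I+RR^T)^{-1}R$, direct multiplication gives

$$\Phi(R)-\Phi(M)=(I+RR^T)^{-1}\Delta W(M)-\Phi(R)\Delta^T\Phi(M).$$

In nuclear norm, $A$ contributes at most $2k(M)+2\sqrt{k\,k(M)}\le60k$. The matrix $B$ contributes at most $4\omega\sqrt{k(M)}\le20k$. □

LEMMA 5.3. *Suppose that we observe independent pairs $(z_t,\langle z_t,\beta\rangle+\varsigma_tg_t)$. Here $z_t\sim N(0,I_p)$ and $g_t\sim N(0,1)$ are independent, and the $\varsigma_t\ge0$ are known. Consider the conditions*

$$\text{(a)}\ \ \sum_t\min\{1,\varepsilon/\varsigma_t^2\}\le cs,\qquad\text{(b)}\ \ \sum_t\varepsilon/\varsigma_t^2\le cs\log(ep/s).$$

*For each condition there is a prior on $s$-sparse vectors, depending only on $(\varepsilon,s,p)$, with the following property. Whenever the condition holds, every estimator has squared error at most $\varepsilon$ with probability at most $1/2$.*

PROOF. (a) Use the prior $N(0,\varepsilon I_s/(cs))$ on the first $s$ coordinates. Reveal $\langle z_t,\beta\rangle$ whenever $\varsigma_t^2\le\varepsilon$. There are at most $cs$ such indices. The posterior is then Gaussian on an affine space of dimension $q\ge s/2$.

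Let $P$ project onto the direction of this space. The posterior precision on it is

$$\Omega=\frac{cs}\varepsilon I_q+\sum_{\varsigma_t^2>\varepsilon}\frac{Pz_tz_t^TP}{\varsigma_t^2}.$$

The vectors $z_t$ in this sum are independent of $P$, so $\mathbb E\operatorname{tr}\Omega/q\le2cs/\varepsilon\le4cq/\varepsilon$. With probability at least $3/4$, therefore, $(\det\Omega)^{1/q}\le\operatorname{tr}\Omega/q\le16cq/\varepsilon$.

A $q$-dimensional ball of radius $\sqrt\varepsilon$ has volume at most $(2\pi e\varepsilon/q)^{q/2}$. On the event above, its posterior mass is at most $(16ec)^{q/2}$. This is at most $1/4$ for small $c$.

(b) If $p/s$ is below a large absolute constant, apply (a) and reduce $c$. Otherwise the Varshamov–Gilbert bound gives binary vectors of weight $s$ at pairwise Hamming distance at least $s/2$, whose number $N$ satisfies $\log N\ge c's\log(ep/s)\ge4\log2$ (Massart (2007), Lemma 4.10).

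Multiply these vectors by $3\sqrt{\varepsilon/s}$ and use the uniform prior. Their pairwise distances exceed $2\sqrt\varepsilon$. Each has Kullback–Leibler divergence $\frac92\sum_t\varepsilon/\varsigma_t^2$ from the model with $\beta=0$. For small $c$ this is at most $\frac14\log N$, and Fano's inequality gives the claim. □

LEMMA 5.4. *Let $R$ have independent $N(0,\Sigma)$ rows, with $n$, $m$ and $\Sigma$ as in Assumption 3.1. Put $S=R^TR/n$, and define $d$ and $Q$ by (3.1). For fixed $l$ and $l'$, in probability,*

$$\frac{d_l}{nm}\to\bar d_l:=\mu_l+\gamma\sum_{j=1}^l\mu_j\mu_{l-j},\qquad\frac{Q_{ll'}}{nm}\to\bar Q_{ll'}:=\mu_{l+l'+1}.\tag{5.2}$$

*Moreover,*

$$\mathbb E\big(\langle R\Sigma^{-1},RS^l\rangle-d_l\big)^2=O(nm).\tag{5.3}$$

PROOF. By (G2), every fixed moment of $\|S\|_{\rm op}$ is bounded. Hence $\operatorname{tr}S^l/m\to\mu_l$, which gives (5.2).

The derivative of $F(R)=RS^l$ in the direction $\Delta$ is

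$$\Delta S^l+\frac1n\sum_{j=1}^lRS^{j-1}(R^T\Delta+\Delta^TR)S^{l-j}.$$

The linear map $\Delta\mapsto A\Delta B$ has trace $\operatorname{tr}A\operatorname{tr}B$, and $\Delta\mapsto A\Delta^TB$ has trace $\langle A,B\rangle$. It follows that $\operatorname{div}F=d_l$. Also, the derivative $F'$ has operator norm at most $(2l+1)\|S\|_{\rm op}^l$.

For a standard Gaussian $Z$ and a polynomial vector field $\varphi$, the second-order Stein identity (Bellec and Zhang (2021)) states that

$$\mathbb E(\langle Z,\varphi\rangle-\operatorname{div}\varphi)^2=\mathbb E\|\varphi\|_F^2+\mathbb E\operatorname{tr}\{(\varphi')^2\}.$$

Apply it to $\varphi(Z)=F(Z\Sigma^{1/2})\Sigma^{-1/2}$, whose derivative is similar to $F'$. Both terms on the right are $O(nm)$. □

The next lemma is the main step toward Theorem 3.3. The Bayes weights are monotone in the sample eigenvalues, and this turns convergence of their moments into convergence in mean square.

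LEMMA 5.5. *Under Assumption 3.1, let $\Sigma=O\Lambda O^T$ with $O$ Haar distributed. Let $\pi$ be the resulting mixture density of $E$, and put $\xi=-\nabla\log\pi(E)$. There is a bounded function $h$, unique in $L^2(x\,d\mu)$, such that*

$$\int x^{l+1}h(x)\,d\mu(x)=\bar d_l\quad\text{for all }l\ge0.\tag{5.4}$$

*Furthermore, $\mathbb E\|\xi\|_F^2/(nm)\to\int xh^2\,d\mu$.*

PROOF. Differentiation under the mixture gives $\xi=E\,\mathbb E(\Sigma^{-1}\mid E)$. Write $S=E^TE/n=V\operatorname{diag}(x_j)V^T$ and $A=V^T\Sigma^{-1}V$. Let $\mathbb E_0$ denote expectation when $A$ has the law of $O\Lambda^{-1}O^T$. Relative to this law, the posterior of $A$ has density proportional to

$$\ell(A)=\exp\Big(-\frac n2\sum_jx_jA_{jj}\Big).$$

The posterior is invariant under conjugation by diagonal sign matrices. Hence $\mathbb E(A\mid E)$ is diagonal, with entries $h_j\in[1/L,L]$.

Let $A'$ be obtained from $A$ by exchanging the indices $i$ and $j$. It has the same law as $A$ under $\mathbb E_0$. Thus $h_i-h_j$ is a positive multiple of

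$$\mathbb E_0\big[(A_{ii}-A_{jj})\{\ell(A)-\ell(A')\}\big].$$

Since $\ell(A)/\ell(A')=\exp\{-n(x_i-x_j)(A_{ii}-A_{jj})/2\}$, this expectation is nonpositive when $x_i\ge x_j$. Consequently $h_j=h^{(n)}(x_j)$ for a random nonincreasing function $h^{(n)}:[0,\infty)\to[1/L,L]$.

Let $\mu^{(n)}$ be the empirical law of the $x_j$. Then

$$\frac{\|\xi\|_F^2}{nm}=\int x(h^{(n)})^2\,d\mu^{(n)},\qquad\frac{\langle\xi,ES^l\rangle}{nm}=\int x^{l+1}h^{(n)}\,d\mu^{(n)}.$$

The difference $\langle\xi,ES^l\rangle-d_l$ is the conditional expectation, given $E$, of the variable in (5.3). By Lemma 5.4, the second integral therefore converges to $\bar d_l$ in probability.

Every subsequence has a further subsequence along which the following hold almost surely: these limits hold for all $l$, $\mu^{(n)}$ converges weakly to $\mu$, and the supports stay bounded. Fix such an outcome.

By Helly's theorem, any subsequence of $h^{(n)}$ has a further subsequence converging pointwise to a monotone function $h$. Monotonicity gives $h^{(n)}(x_n)\to h(x)$ whenever $x_n\to x>0$ and $h$ is continuous at $x$. The discontinuities of $h$ are countable, and $x\,d\mu$ has no atoms. We may therefore pass to the limit in both integrals.

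The second integral gives (5.4). Polynomials are dense in $L^2(x\,d\mu)$, so (5.4) determines $h$ independently of the outcome and the subsequence. The first integral thus converges in probability to $\int xh^2\,d\mu$. The bound $\|\xi\|_F\le L\|E\|_F$ gives uniform integrability. □

5.2. *Proof of main results.*

PROOF OF THEOREM 2.2. Let $\eta\le1/10$ be a small absolute constant, and set

$$C_0=\eta^{-2},\qquad C_1=25C_2^2/\eta^2,\qquad\omega=C_2\sqrt{D/a},\qquad k_*=\omega^2/\eta^2.$$

In this notation, the iteration stops when $k(R_t/\sqrt{a\tau_t})<25k_*$. Condition (2.3) says that $k(E/\sqrt{a\varepsilon})\ge300k_*$.

Let $\Pi$ project onto a fixed $b$-dimensional subspace of $\mathbb R^a$ that contains the columns of $E$. Put $\mathcal A=\mathcal X/\sqrt a$, $\mathcal A_0=\Pi\mathcal A$ and $\mathcal A_1=(I-\Pi)\mathcal A$.

*Step 1: Uniform bounds on the design.* Define

$$T_\pm=\{(2v\pm v')/\|2v\pm v'\|:v,v'\in T\}.$$

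Both sets contain $T$. Normalization is 1-Lipschitz outside the open unit ball, so the Sudakov–Fernique inequality gives $w(T_\pm)\le3w(T)$.

Let $\Psi_1(G)$ be the Frobenius distance from $\Pi G$ to the matrices of operator norm at most $4\sqrt b$. Let $\Psi_2(G)$ be the distance from $(I-\Pi)G$ to the matrices whose $b$ singular values lie within $4\sqrt b$ of $\sqrt a$. Both functions are 1-Lipschitz, and by (G2) each vanishes with probability at least $1/2$. By (G1) and Chebyshev's inequality, their means are at most $\sqrt2$.

Apply Lemma 5.1 to $\Psi_1$ on $T$, and to $\Psi_2$ on $T_+$ and $T_-$. Since $\sqrt{b/a}\le\eta$, we obtain two properties.

- (i) For $v\in T$, $\mathcal A_0(v)$ is within Frobenius distance $\omega$ of a matrix of operator norm at most $4\eta$.
- (ii) For $v\in T_\pm$, $\mathcal A_1(v)$ is within Frobenius distance $\omega$ of a matrix with all singular values in $[1-4\eta,1+4\eta]$.

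Take any $W$ with $0\preceq W\preceq I$ and $k=\operatorname{tr}W\ge k_*$. Then $\omega\le\eta\sqrt k$, and (ii) gives

$$\big|\|\mathcal A_1(v)W^{1/2}\|_F-\sqrt k\big|\le5\eta\sqrt k,\qquad v\in T_\pm.\tag{5.5}$$

Polarization with $2v+v'$ and $2v-v'$ yields

$$\big|\langle\mathcal A_1(v),\mathcal A_1(v')W\rangle-k\langle v,v'\rangle\big|\le17\eta k,\qquad v,v'\in T.\tag{5.6}$$

These bounds hold for all such $W$ simultaneously, so $W$ may depend on the data.

*Step 2: The noise at all scales.* For $j\in\mathbb Z$, put $M_j=E/(2^j\sqrt a)$ and $k_j=k(M_j)$. For $x\ge0$,

$$\frac1{1+x}-\frac1{1+4x}\ge\frac{3x}{4(1+x)^2}.$$

Hence $\|\Phi(M_j)\|_F^2\le\frac43(k_j-k_{j-1})$. We also have $k_j/4\le k_{j-1}\le k_j$. Summing over $\mathcal J=\{j:k_j\ge k_*\}$ gives

$$\sum_{j\in\mathcal J}\frac{\|\Phi(M_j)\|_F^2}{k_j^2}\le\frac43\sum_{j\in\mathcal J}\Big(\frac1{k_{j-1}}-\frac1{k_j}\Big)\le\frac6{k_*}.$$

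Therefore

$$\Psi_3(G)=\Big(\frac{k_*}6\sum_{j\in\mathcal J}\frac{\langle G,\Phi(M_j)\rangle^2}{k_j^2}\Big)^{1/2}$$

is 1-Lipschitz and has mean at most 1. The columns of $\Phi(M_j)$ lie in the range of $\Pi$, so Lemma 5.1 gives

$$|\langle\mathcal A_0(v),\Phi(M_j)\rangle|\le\sqrt6\,\eta k_j,\qquad v\in T,\ j\in\mathcal J.\tag{5.7}$$

We have used Lemma 5.1 four times. All the bounds hold together with probability at least $1-4e^{-5D}\ge1-e^{-3D}$. The rest of the argument is deterministic.

*Step 3: Contraction.* Condition (2.3) implies $b\ge k_*$. If $\beta\ne0$, then $-\beta/\|\beta\|\in T$, and (5.5) with $W=I$ gives

$$\|Y\|_F/\sqrt a\ge\|\mathcal A_1(\beta)\|_F\ge\sqrt b\,\|\beta\|/2.$$

Thus $\|\theta_0-\beta\|^2\le\tau_0$.

Suppose that $\|\theta_t-\beta\|^2\le\tau_t=4^j$. Put

$$u=\frac{\theta_t-\beta}{\sqrt{\tau_t}},\qquad R=\frac{R_t}{\sqrt{a\tau_t}}=M_j-\mathcal A(u),\qquad k=k(R).$$

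Since $\|u\|\le1$, properties (i) and (ii) show that Lemma 5.2 applies to $R$ and $M_j$.

If the iteration stops, then $k<25k_*$, and (5.1) gives $k_j<289k_*$. The function $\tau\mapsto k(E/\sqrt{a\tau})$ is nondecreasing, so (2.3) forces $\tau_t<\varepsilon$.

If it continues, then $k\ge25k_*$, and Lemma 5.2 gives $k_*\le k_j\le25k$. Let $z$ be the argument of the projection in (2.2). Since $(I-\Pi)R=-\mathcal A_1(u)$, every $v\in T$ satisfies

$$\begin{aligned}\frac k{\sqrt{\tau_t}}\langle v,z-\beta\rangle={}&\big\{k\langle v,u\rangle-\langle\mathcal A_1(v),\mathcal A_1(u)W(R)\rangle\big\}\\&+\langle\mathcal A_0(v),\Phi(M_j)\rangle+\langle\mathcal A_0(v),\Phi(R)-\Phi(M_j)\rangle.\end{aligned}$$

The first term is at most $17\eta k$ by (5.6). The second is at most $25\sqrt6\,\eta k$ by (5.7). By (i) and Lemma 5.2, the third is at most $4\eta\cdot80k+6\omega\sqrt k\le326\eta k$. Taking $\eta=1/2000$, we obtain $\sup_{v\in T}\langle v,z-\beta\rangle\le\sqrt{\tau_t}/4$.

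Finally, $\|\theta_{t+1}-z\|\le\|\beta-z\|$ implies

$$\|\theta_{t+1}-\beta\|^2\le2\langle\theta_{t+1}-\beta,z-\beta\rangle\le\tfrac12\sqrt{\tau_t}\,\|\theta_{t+1}-\beta\|.$$

Hence $\|\theta_{t+1}-\beta\|^2\le\tau_{t+1}$, which closes the induction. □

PROOF OF THEOREM 2.3. Since $e^{-3D}<0.05$, it suffices to verify (2.3) with probability $0.95$. Let $r$ attain the minimum in (1.3). Then $n\ge Cr$ and $n\kappa_r\ge CD$.

Suppose first that $n\ge C_0m$. Let $\zeta_j$ be the diagonal entries of $E^TE/n$ in an ordered eigenbasis of $\Sigma$, so that $\mathbb E\zeta_j\le\lambda_j$. Put $w_j=\varepsilon/(\varepsilon+\lambda_j)$. By Jensen's inequality and the Cauchy–Schwarz inequality,

$$\varepsilon\operatorname{tr}(\varepsilon I+E^TE/n)^{-1}\ge\sum_j\frac\varepsilon{\varepsilon+\zeta_j}\ge\frac{\kappa_m^2}{\sum_jw_j(\varepsilon+\zeta_j)/(\varepsilon+\lambda_j)}.$$

The denominator has mean at most $\kappa_m$. With probability $0.95$, the left side of (2.3) is therefore at least $n\kappa_m/20$. Convexity gives $\kappa_m\ge\kappa_r$, so (2.3) holds for large $C$.

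Now suppose that $n<C_0m$, and take $C\ge4C_0^2$. Then $m\ge C_0$ and $b\ge n/(2C_0^2)\ge2r$. Removing from each noise vector its component in the top $r$ eigendirections of $\Sigma$ changes $E$ by a matrix of rank at most $r$. The remainder has expected squared Frobenius norm at most $bm\bar\lambda_r$. Hence, with probability $0.95$,

$$\sum_{j>r}\sigma_j(E)^2\le20bm\bar\lambda_r.$$

By Jensen's inequality, the left side of (2.3) is then at least

$$\frac{mb}2\cdot\frac\varepsilon{\varepsilon+40\bar\lambda_r}\ge\frac{b\kappa_r}{80}\ge\frac{n\kappa_r}{160C_0^2}.$$

Here we used $\kappa_r\le m\varepsilon/(\varepsilon+\bar\lambda_r)$. Again (2.3) holds for large $C$. □

PROOF OF THEOREM 2.4. For the first assertion, put $D'=s$ and use part (a) of Lemma 5.3. For the second, put $D'=s\log(ep/s)$ and use part (b). Write $\Lambda=\operatorname{diag}(\lambda)$.

First take $\Sigma=\Lambda$. In either case, the sum in Lemma 5.3 is at most $2n\kappa_m$, so $n\ge cD'/\kappa_m$. If $n>m/128$, this gives $n\ge c(m+D'/\kappa_m)\ge cn^*(\varepsilon,D')$.

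Otherwise put $r=64n\le m/2$. Let $G$ and $Z$ be independent standard Gaussian matrices of sizes $m\times m$ and $n\times m$. Define

$$\Sigma=\frac{G^T\Lambda G}{9m},\qquad E=\frac{Z\Lambda^{1/2}G}{3\sqrt m}.$$

Given $G$, the rows of $E$ are independent $N(0,\Sigma)$ vectors. We have $\Sigma\in\mathcal C(\lambda)$ whenever $\|G\|_{\rm op}\le3\sqrt m$, and this fails with probability at most $e^{-64}$. Under any prior on $s$-sparse vectors, the assumed estimator therefore succeeds with probability at least $0.89$.

Now condition on $Z$ instead. The *columns* of $E$ are then independent $N(0,\Gamma)$ vectors, where $\Gamma=Z\Lambda Z^T/(9m)$. Reveal $Z$ and rotate the sample index so as to diagonalize $\Gamma$. The law of the design is unchanged. We obtain the model of Lemma 5.3 with $nm$ observations, whose variances are eigenvalues of $\Gamma$.

To bound these eigenvalues, split the columns of $Z$ into consecutive blocks $Z_l$ of size $r$, for $1\le l\le\lfloor m/r\rfloor$. Then

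$$Z\Lambda Z^T\succeq\sum_l\lambda_{lr}Z_lZ_l^T,\qquad r\sum_l\lambda_{lr}\ge\sum_{j>r}\lambda_j\ge\frac{m\bar\lambda_r}2.$$

By (G2), each block satisfies $Z_lZ_l^T\succeq(r/4)I$ except with probability $e^{-9/2}$. By Markov's inequality, with probability at least $0.97$ these blocks carry at least half of $\sum_l\lambda_{lr}$. On that event $\Gamma\succeq(\bar\lambda_r/144)I$, and the sum in Lemma 5.3 is at most

$$288\,nm\frac\varepsilon{\varepsilon+\bar\lambda_r}\le576\,n\kappa_r.$$

For part (b), this step uses $\varepsilon\le\lambda_m\le\bar\lambda_r$.

If $n\kappa_r\le cD'$ with $c$ small, the success probability would be at most $0.53$, a contradiction. Thus $n\ge cD'/\kappa_r$. Together with $n=r/64$, this gives $n\ge cn^*(\varepsilon,D')$. □

PROOF OF THEOREM 3.2. *The expansion.* For large $n$, the pilot uses $(a,b)=(m,n_0)$. By Jensen's inequality, the left side of (2.3) is at least

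$$\frac{n_0m\,\varepsilon}{\varepsilon+\|E\|_F^2/(n_0m)},$$

where $E$ is the noise of the pilot samples. Since $n_0m/D\to\infty$ and $D\to\infty$, Theorem 2.2 gives $\|\widehat\beta-\beta\|\to0$ in probability.

Condition on the pilot. It suffices to treat a deterministic sequence $\beta-\widehat\beta=tv$, with $\|v\|=1$ and $t\to0$. Put $G=\mathcal X(v)$. The rows of $R=E+tG$ are independent $N(0,\Sigma_t)$ vectors, where $\Sigma_t=\Sigma+t^2I$. Lemma 5.4 applies with the same limit $\mu$.

The matrix $\bar Q$ is positive definite because $\mu$ has infinite support, and $\bar d_0=1$. Therefore $\alpha=O_{\mathbb P}(1)$ and

$$\widehat I/(nm)\to J_K:=\bar d^T\bar Q^{-1}\bar d>0.$$

Gaussian conditioning gives

$$G=tR\Sigma_t^{-1}+G'B,\qquad B=(I-t^2\Sigma_t^{-1})^{1/2},$$

where $G'$ is standard Gaussian and independent of $R$. Let $\mathcal X'$ be the linear map that agrees with $\mathcal X$ on $v^\perp$ and sends $v$ to $G'$. It is a standard Gaussian design independent of $R$.

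The matrix $F=R\sum_l\alpha_lS^l$ depends only on $R$, and $\|F\|_F^2=\alpha^TQ\alpha=\alpha^Td=\widehat I$. Hence $g=\widehat I^{-1/2}\mathcal X'^*(F)$ is exactly $N(0,I_p)$. Substitution in (3.2) yields

$$\widehat I^{1/2}(\widetilde\beta-\beta)-g=\frac v{\widehat I^{1/2}}\Big[t\sum_l\alpha_l\big(\langle R\Sigma_t^{-1},RS^l\rangle-d_l\big)+\langle G',F(B-I)\rangle\Big].$$

By (5.3), the first term contributes $O_{\mathbb P}(t)$. Given $R$, the contribution of the second is centered Gaussian with standard deviation at most $\|B-I\|_{\rm op}\le Lt^2$. This proves (3.3).

*The limit in $K$.* By (5.4), $J_K$ is the squared norm, in $L^2(x\,d\mu)$, of the projection of $h$ onto the polynomials of degree at most $K$. Thus

$$J_K\uparrow J=\int xh^2\,d\mu.\tag{5.8}$$

*The closed form.* Let $\gamma\ne1$. By (G2) and the lower bound on the spectrum of $\Sigma$, the density $f$ vanishes near zero. Put $\rho(y)=|y|f(y^2)$ and $\nu_j=\int y^{2j}\rho(y)\,dy$. Then $\nu_0=\min\{1,1/\gamma\}$, and $\nu_j=\mu_j$ for $j\ge1$. The definition of $\bar d_l$ becomes

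$$\bar d_l=|1-\gamma|\nu_l+\gamma\sum_{j=0}^l\nu_j\nu_{l-j}.$$

Let $\mathcal H\rho(y)=\mathrm{p.v.}\int\rho(y')/(y-y')\,dy'$. For $\psi$ smooth near the support of $\rho$, symmetrization gives

$$2\int\psi\,(\mathcal H\rho)\,\rho=\iint\frac{\psi(y)-\psi(y')}{y-y'}\rho(y)\rho(y')\,dy\,dy'.\tag{5.9}$$

For $\psi(y)=y^{2l+1}$, the right side equals $\sum_{j=0}^l\nu_j\nu_{l-j}$. Odd polynomials are dense among the odd functions in $L^2(\rho)$, so (5.4) implies

$$y\,h(y^2)=\frac{|1-\gamma|}y+2\gamma\,\mathcal H\rho(y)\qquad\rho\text{-almost everywhere}.\tag{5.10}$$

Taking $\psi(y)=1/y$ in (5.9), and using that $\rho$ is even, gives

$$2\int y^{-1}(\mathcal H\rho)\,\rho=-\Big(\int y^{-1}\rho\Big)^2=0.\tag{5.11}$$

We also use the identity $\int(\mathcal H\rho)^2\rho=(\pi^2/3)\int\rho^3$, which holds for compactly supported $\rho\in L^3$ (Voiculescu (1993)). Squaring (5.10) and integrating against $\rho$ now gives

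$$J=(1-\gamma)^2\int y^{-2}\rho+\frac{4\pi^2\gamma^2}3\int\rho^3.$$

The substitution $x=y^2$ turns this into (1.4). □

PROOF OF THEOREM 3.3. Give $O$ the Haar distribution. Conditional on the design, $Y$ then has the smooth positive density $\pi(Y-\mathcal X(\beta))$. The score for $\beta_j$ is $\langle X^{(j)},\xi\rangle$. Since $X^{(j)}$ is independent of $E$, the Fisher information for $\beta_j$ is $\mathbb E\|\xi\|_F^2$. By Lemma 5.5 and (5.8), this equals $nm\{J+o(1)\}$.

Put $\delta=\sqrt{M/(4nm)}$. Give $\beta_1,\dots,\beta_q$ independent priors with density $\delta^{-1}\cos^2\{\pi x/(2\delta)\}$ on $[-\delta,\delta]$. Each prior has Fisher information $\pi^2/\delta^2$.

Clip each $\check\beta_j$ to $[-\delta,\delta]$. The normalized loss of the clipped estimator is at most $M$, and it is at most the normalized loss of $\check\beta$. The van Trees inequality bounds the Bayes risk of each coordinate from below by the reciprocal of the sum of the two Fisher informations (Gill and Levit (1995)). The supremum in the theorem is therefore at least

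$$\frac1{J+o(1)+4\pi^2/M}.$$

Letting $n\to\infty$ and then $M\to\infty$ completes the proof. □
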